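# The size of Boltzmann machines with $k$ low energy configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal approximation theorems for Boltzmann machines reproduce a target with $k$ low energy configurations of $n$ spins by spending one hidden spin, or one hidden layer, per configuration. We study how far this can be improved. We prove that every Boltzmann machine or deep belief network that approximates all such targets has $\Omega(kn/\log k)$ couplings, even if their strength is unbounded. A restricted Boltzmann machine thus needs $\Omega(k/\log k)$ hidden spins. We show that $O(k\lambda^3/\log k)$ suffice for every target, where $\lambda=\log(2n/\log k)$. The optimal number is $\Theta(k/n)$ when $k$ is exponential in $n$, and $\Theta(k)$ when $k<n$. For deep Boltzmann machines and deep belief networks of width $(1+\delta)n\le w\le\sqrt k$, with $\delta>0$ fixed and $n$ large, the optimal depth is $\Theta(kn/(w^2\log k))$.

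---

A spin model is universal if every other spin system can be encoded in its low energy sector [1]. Reinhart and De les Coves [2] derived universal approximation theorems from this property. Their building block is the flag system, in which a hidden spin recognizes one configuration and lowers its energy. A target with $k$ low energy configurations of $n$ spins is then simulated by a restricted Boltzmann machine (RBM) with $k$ hidden spins, or by a deep Boltzmann machine (DBM) with $k$ hidden layers of width $n+1$. A deep belief network (DBN) of comparable size approximates it.

Essentially the same counts appear in earlier work on RBMs [3, 4] and DBNs [5]. Savings are known when the support consists of few subcubes [6]. They are also known for the set of all distributions, where $O(2^n\log n/n)$ hidden spins suffice [7], or $O(2^n/n)$ layers for suitable $n$ [8]. For an arbitrary support of size $k\ll 2^n/n$, we know of no earlier construction with $o(k)$ hidden spins in an RBM, or $o(k)$ layers of width $O(n)$. In the other direction, counting parameters demands only $k-1$ couplings, that is, about $k/n$ hidden spins or $k/n^2$ layers. The lower bounds of [9, 10] concern structured targets, and assume bounded couplings or complexity conjectures.

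In this paper, we show that the answer lies strictly between these two counts for a wide range of $k$. Specifying the support takes about $kn$ bits, and a coupling can store only $O(\log k)$ of them (Theorem 1). We then let many configurations share a flag (Theorem 2). This meets the lower bound up to a factor $O(\lambda^3)\le O(\log^3 n)$ for RBMs (Theorem 3), and up to a constant for DBMs and DBNs of width $(1+\delta)n\le w\le \sqrt k$ (Theorem 4).

| | Flags [2] | Necessary | Sufficient |
|---|---|---|---|
| Hidden spins of an RBM | $k$ | $\Omega(k/\log k)$ | $O(k\lambda^3/\log k)$ |
| Layers of a DBM or DBN of width $(1+\delta)n\le\sqrt k$ | about $k$ | $\Omega(k/(n\log k))$ | $O(k/(n\log k))$ |

*Targets, architectures and simulations.*— Spins take values in $\{0,1\}$, logarithms are binary, and $C$ denotes an absolute constant. Throughout, $n\ge2$, $2\le k\le 2^n$, and
$$\kappa=\log k,\qquad \lambda=\log(2n/\kappa)\ge1 .$$
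We write $[\,\cdot\,]$ for the truth value of a statement, $t_+=\max(t,0)$, $\operatorname{aff}$ for the affine hull and $\operatorname{dist}$ for the Hamming distance.

An *architecture* is a fixed interaction graph on $n$ visible spins $\mathbf v$ and some hidden spins $\mathbf h$. Its *couplings*, which include the fields, are arbitrary real numbers. An RBM has Hamiltonian
$$H(\mathbf v,\mathbf h)=\mathbf v^t\mathbf b_v+\mathbf h^t\mathbf b_h+\mathbf v^t\mathbf W\mathbf h .$$
A DBM of width $w$ has hidden layers of $w$ spins, with such interactions between consecutive layers. Both output the visible marginal of $e^{-H}/Z$. In a DBN, the top two layers are drawn from an RBM. Each lower spin is then drawn independently given the layer above it, with log-odds that are affine in that layer.

A *target* is a set $X\subseteq\{0,1\}^n$ of low energy configurations with energies $f\colon X\to\mathbb R$. As in [2], an architecture *simulates* it if, for every cut-off $\Delta>\max f$, there are couplings such that, up to an energy shift,

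1. each $\mathbf x\in X$ has a unique $\mathbf h_{\mathbf x}$ with $H(\mathbf x,\mathbf h_{\mathbf x})=f(\mathbf x)$, and
2. every other pair $(\mathbf v,\mathbf h)$ satisfies $H(\mathbf v,\mathbf h)\ge\Delta$.

Unused hidden spins can always be pinned by strong fields.

We call an architecture *$k$-universal* if it simulates all targets with $|X|\le k$. We call it a *$k$-approximator* if it approximates every distribution with support size at most $k$ to arbitrary precision. The first property implies the second, by taking $f=-\ln p$ and $\Delta\to\infty$. Our lower bounds assume only approximation, while our RBMs and DBMs achieve simulation.

*A lower bound for all architectures.*— A real coupling has infinitely many digits. Yet it affects the likelihood of $j$ samples only through a count between $0$ and $j$. Consequently, the outputs $p_\theta$ of a Boltzmann machine or DBN with $d$ couplings $\theta$ satisfy
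$$\sum_{\mathbf v_1,\dots,\mathbf v_j}\ \sup_\theta\ \prod_{i=1}^j p_\theta(\mathbf v_i)\le (j+1)^d. \tag{1}$$
This is Lemma 1 of the supplemental material. It is the standard bound on Shtarkov's sum [11], and a finite temperature version of Chow's argument for threshold functions [12].

**Theorem 1.** *Consider a Boltzmann machine on any graph, or a DBN, with $d$ couplings. Suppose that it approximates the uniform distribution on $X$ to within $1/4$ in total variation, for a fraction $\eta>0$ of all $k$-element sets $X$. Then*
$$d\log(k+1)\ge \tfrac k2\,(n-\kappa-5)+\log\eta. \tag{2}$$
*Moreover, every $k$-approximator of either kind has $d\ge kn/(24\kappa)$.*

For $k$ polynomial in $n$, this exceeds the parameter count by a factor of order $n/\log n$. It does so at constant error and for almost all supports.

*Proof.* We may assume $n\ge\kappa+5$ in (2). Let $j=\lceil k/2\rceil$. Call a sequence of $j$ distinct configurations *good* if some $p_\theta$ gives each of them probability at least $1/(2k)$.

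If $p_\theta$ is within $1/4$ of the uniform distribution on $X$, then at most $k/2$ elements of $X$ have probability below $1/(2k)$. So $X$ has a $j$-element subset whose orderings are good. Now draw $X$ uniformly, and then draw a sequence of $j$ distinct elements of $X$. This sequence is uniform among all sequences of $j$ distinct configurations, and it is good with probability at least $\eta 2^{-k}\ge\eta4^{-j}$. There are at least $(2^n/e)^j$ such sequences, so (1) gives
$$(j+1)^d\ge\eta\left(\frac{2^n}{8ek}\right)^j .$$
Since $8e<2^5$, this proves (2).

For a $k$-approximator, $\eta=1$. If $n\ge2\kappa+10$, then (2) gives $d\ge kn/(8\kappa)$. Otherwise $n<12\kappa$, and we count parameters. The output probabilities are rational functions of the $d$ exponentiated couplings, so their closure lies in a variety of dimension at most $d$. It contains a simplex of dimension $k-1$. Hence $d\ge k/2\ge kn/(24\kappa)$. ∎

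*Shared flags.*— We replace flags for single configurations by flags for affine subspaces. Write $\mathbf v_{\le\ell}$ for the first $\ell$ visible spins. A *gate of level $\ell$* is a function $g=[\mathbf v_{\le\ell}\in V]$, where $V\subseteq\mathbb R^\ell$ is a rational affine subspace. Adding integer equations for $V$ with rapidly growing integer coefficients gives an integer affine function $L(\mathbf v_{\le\ell})$ with $g=[L=0]$ on all configurations.

Given any affine function $a(\mathbf v)$, consider two hidden spins with energy
$$-h\,(ML+a)-h'\,(ML-M/2-a). \tag{3}$$
Let $G>0$ and $M\ge2(\max|a|+G)$. Checking the cases $L\le-1$, $L=0$ and $L\ge1$ shows that the minimum over $h,h'$ is
$$-g\,a_+-M\,(2L-\tfrac12)_+ . \tag{4}$$
Every other state of $h,h'$ costs at least $G$ more, unless $g=1$ and $|a|<G$.

Selecting points with two nearby hyperplanes goes back to Baum [13]. In a spin system it produces the large unwanted second term of (4). However, this term depends only on $\mathbf v_{\le\ell}$. We can therefore build the target from left to right, and cancel the term only on the prefixes that occur in $X$.

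Let $X_\ell=\{\mathbf x_{\le\ell}:\mathbf x\in X\}$. We call $U\subseteq X_\ell$ *isolated* if $\operatorname{aff}(U)\cap X_\ell=U$. Cut the visible spins into consecutive blocks. For the block between cuts $\ell<\ell'$, write $\mathbf u$ for the spins before it and $\mathbf y$ for its own spins. A *packet* for this block is a pair $(U,\mathbf c)$ such that $U\subseteq X_\ell$ is isolated and affinely independent, and $\mathbf{uc}\in X_{\ell'}$ for all $\mathbf u\in U$.

A *scheme* for $X$ consists of such a cutting, some packets, and some *voting gates* whose levels are cuts. Each block carries a vote
$$\Psi(\mathbf u,\mathbf y)=\sum_g g(\mathbf u)\,\alpha_g(\mathbf y),$$
where $g$ runs over the voting gates of level at most $\ell$. The functions $\alpha_g$ are affine and may depend on the block. For each block and each $\mathbf u\in X_\ell$, we require one of the following:

- (i) For every extension $\mathbf{uc}\in X_{\ell'}$, exactly one packet $(U,\mathbf c)$ has $\mathbf u\in U$.
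- (ii) The prefix $\mathbf u$ lies in no packet and has a single extension $\mathbf{uc}\in X_{\ell'}$, and $\mathbf c$ is the unique minimizer of $\Psi(\mathbf u,\cdot)$.

The *size* of the scheme is the total number of packets and voting gates. A gate counts once, even if it votes in many blocks.

**Theorem 2.** *If $X$ has a scheme of size $P$, then the RBM with $2P$ hidden spins simulates $(X,f)$ for every $f$.*

*Proof.* Fix $\Delta$ and let $G=\Delta-\min f$. Each packet receives a pair (3) for the gate of $\operatorname{aff}(U)$, and each voting gate receives a pair as well. Their affine functions are, respectively,
$$a=A(\mathbf u)-N\operatorname{dist}(\mathbf y,\mathbf c),\qquad a=R_g-\sum_{\text{blocks}}K\alpha_g(\mathbf y).$$
Here $A$ is an affine function depending on the packet, and $K,N>0$ depend on the block. We will take $R_g$ so large that $a\ge G$ everywhere. For a voting gate, (4) then splits into terms $Kg\alpha_g$, one for each block in which it votes, and a *remainder* that depends only on the spins up to its level.

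For a cut $\ell$, let $T_\ell(\mathbf v)$ be the sum of the votes $K\Psi$ and the packet energies (4) of all blocks after $\ell$, plus the remainders of all voting gates of level at least $\ell$. We choose the parameters from the last block to the first, maintaining a function $f_\ell\colon X_\ell\to\mathbb R$ such that, whenever $\mathbf v_{\le\ell}\in X_\ell$,
$$f_\ell(\mathbf v_{\le\ell})+T_\ell(\mathbf v)\ \begin{cases}=f(\mathbf v)&\text{if }\mathbf v\in X,\\ \ge\Delta&\text{else.}\end{cases} \tag{5}$$
We start with $T_n=0$ and $f_n=f$.

Suppose (5) holds for $\ell'$, and let $\mathbf u\in X_\ell$. Provided that $G\le A\le N-G$ on each packet, isolation gives $T_\ell=T_{\ell'}+\Phi(\mathbf u,\mathbf y)+\beta(\mathbf u)$, where
$$\Phi(\mathbf u,\mathbf y)=K\Psi(\mathbf u,\mathbf y)-\sum_{(U,\mathbf c)}[\mathbf u\in U]\,[\mathbf y=\mathbf c]\,A(\mathbf u)$$
and $\beta$ collects the terms that depend on $\mathbf u$ alone. By affine independence, we can choose each $A$ so that $A(\mathbf u)=R+K\Psi(\mathbf u,\mathbf c)-f_{\ell'}(\mathbf{uc})$ on $U$, for a constant $R$.

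Put $\gamma(\mathbf u)=-R$ in case (i), and $\gamma(\mathbf u)=K\Psi(\mathbf u,\mathbf c)-f_{\ell'}(\mathbf{uc})$ in case (ii). In both cases $\Phi-\gamma=f_{\ell'}(\mathbf{uy})$ whenever $\mathbf{uy}\in X_{\ell'}$. For all other $\mathbf y$, we can ensure $\Phi-\gamma\ge\Delta-\min T_{\ell'}$. A large $K$ achieves this in case (ii), and a subsequent large $R$ achieves it in case (i) and makes $A\ge G$ on each packet.

Next choose $N$ large. All votes of the gates of level $\ell$ are now fixed, so we can choose their constants $R_g$, and then the constants $M$ of all pairs of level $\ell$. This fixes $\beta$ and leaves $\Phi$ unchanged. Thus (5) holds with $f_\ell=-\gamma-\beta$.

At the end, $T_0=\min_{\mathbf h}H$ and $f_0$ is an energy shift. For $\mathbf v\in X$, every pair with $g=1$ has $|a|\ge G$. So the minimizing $\mathbf h$ is unique, and every other $\mathbf h$ has energy at least $f(\mathbf v)+G\ge\Delta$. ∎

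*Restricted Boltzmann machines.*— Let $m(n,k)$ be the least number of hidden spins of a $k$-universal RBM. The flag construction gives $m(n,k)\le k$ [2].

**Theorem 3.** *For all $2\le k\le2^n$,*
$$\frac{k}{48\log k}-1\ \le\ m(n,k)\ \le\ C\,\frac{k\,\lambda^3}{\log k}.$$
*If $k<n$, then also $m(n,k)\ge k/32$. Both lower bounds hold for $k$-approximators too.*

That is, flags are optimal up to a constant for $k<n$. They are wasteful for every target once $\log k\gg\log^3n$. If $k\ge2^{\alpha n}$ for a fixed $\alpha>0$, then $\lambda$ is bounded and $m(n,k)=\Theta(k/n)$.

The difficulty in the upper bound is that $X$ need not be in general position, so large isolated sets may not exist. We turn this obstacle into a tool. If many prefixes lie in a subspace of low dimension, that subspace predicts their next spins cheaply. Prefixes on which such predictions fail often must avoid these subspaces, and can therefore be grouped into large isolated sets.

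*Proof of the lower bounds.* An RBM has fewer than $2n(m+1)$ couplings, so the first bound follows from Theorem 1.

For the second, we use a theorem of Alon, Frankl and Rödl [14]: some $k\times k$ binary matrix is not the sign pattern of $k$ affine functions (columns) at $k$ points (rows) of $\mathbb R^m$ for any $m<k/32$. Let $X$ consist of its rows, each followed by a parity bit and by zeros. No two elements of $X$ are neighbors in the cube.

We now argue as in [15]. If $p$ is close enough to the uniform distribution on $X$, then each $\mathbf x\in X$ is more probable than all its neighbors together. Hence some $\mathbf h_{\mathbf x}$ satisfies $H(\mathbf x,\mathbf h_{\mathbf x})<H(\mathbf v,\mathbf h_{\mathbf x})$ for all neighbors $\mathbf v$. So $\mathbf x$ is the sign pattern of $-(\mathbf W\mathbf h_{\mathbf x}+\mathbf b_v)$, which forces $m\ge k/32$. ∎

*Proof of the upper bound.* Since $m(n,k)\le k$, we may assume $\kappa\ge C_0\lambda^3$ for a large constant $C_0$. Write $S(j)=\sum_{i\le j}\binom ni$. Let $\sigma$ and $q$ be the largest integers with
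$$S(\sigma)\le k^{1/50},\qquad S(q)\le2^{\sigma/8}. \tag{6}$$
By Lemma 2 of the supplemental material,
$$\sigma=\Omega(\kappa/\lambda),\qquad q=\Omega(\kappa/\lambda^2),\qquad n^{12}\le2^\sigma\le k^{1/50}. \tag{7}$$
Given $|X|\le k$, we construct a scheme whose blocks are single spins. A prefix $\mathbf u\in X_\ell$ with $\ell<n$ is *branching* if both $\mathbf u0$ and $\mathbf u1$ lie in $X_{\ell+1}$, and *forced* otherwise.

*Step 1: branching prefixes.* There are fewer than $k$ of these in total. By Lemma 3, those of each length can be partitioned into isolated, affinely independent sets of size $\sigma$ and at most $S(\sigma)$ singletons. For each part $U$ we take the packets $(U,0)$ and $(U,1)$. This ensures (i) for all branching prefixes, using at most $2k/\sigma+2nS(\sigma)=O(k\lambda/\kappa)$ packets.

*Step 2: a cheap predictor.* For each $1\le\ell,\rho\le n$, choose a maximal family of disjoint $n^4$-element subsets of $X_\ell$ whose affine hulls have dimension at most $\rho$. For each chosen subset $Y$, add $\operatorname{aff}(Y)\times\mathbb R^{n-\ell}$ to a list $\mathcal F$. Then $|\mathcal F|\le k/n^2$.

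Let $V_\ell$ be the projection of $V\in\mathcal F$ to the first $\ell$ coordinates. For $\mathbf u\in\{0,1\}^\ell$, define
$$\mu(\mathbf u)=\sum_{V\in\mathcal F}2^{-\dim V_\ell}\,[\mathbf u\in V_\ell].$$
Either $\dim V_{\ell+1}=\dim V_\ell+1$, or the projection $V_{\ell+1}\to V_\ell$ is injective. Hence $\mu(\mathbf u0)+\mu(\mathbf u1)\le\mu(\mathbf u)$.

We predict the next spin by weighted majority [16], that is, with the vote $-\mu(\mathbf uy)$. For each fixed $b\in\{0,1\}$, the condition $\mathbf ub\in V_{\ell+1}$ is a gate of level $\ell$ or is never satisfied. So these votes use at most $2n|\mathcal F|\le2k/n$ gates.

Call a forced prefix $\mathbf u$ with extension $\mathbf ub$ a *mistake* if $b$ is not the unique maximizer of $y\mapsto\mu(\mathbf uy)$. In that case $\mu(\mathbf ub)\le\mu(\mathbf u)/2$. Thus, if at least $j$ proper prefixes of $\mathbf u$ are mistakes, then
$$\mu(\mathbf u)\le|\mathcal F|\,2^{-j}\le2^{\kappa-j}. \tag{8}$$

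*Step 3: batches of mistakes.* In the tree of prefixes, the forced prefixes form fewer than $2k$ maximal paths. Along each path, divide the mistakes into consecutive *batches* of $q$, the last of which may be smaller. Number the batches of each path by $i=0,1,\dots$.

The *head* of a batch is its first mistake. Its *type* lists the lengths of its mistakes and their correct next spins. There are at most $2^qS(q)\le S(q)^2\le2^{\sigma/4}$ types. A *class* is the set of heads with a given number $i$ and a given type. It lies in a single $X_\ell$.

One gate corrects all batches whose heads lie in an isolated subset $U$ of a class. Indeed, let $g$ be the gate of $\operatorname{aff}(U)$. For each length and correct spin $b$ listed in the type, add $-(|\mathcal F|+1)\,g\,[y=b]$ to the vote at that length. Among the prefixes of $X$ of that length, $g$ selects exactly the descendants of $U$. Since the paths do not branch, these are exactly the mistakes of that length in the batches in question. The new term outweighs $\mu$ on them and affects no other prefix.

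It therefore suffices to partition all classes into few isolated sets. Then (ii) holds for every forced prefix.

*Step 4: grouping the heads.* From each class we remove isolated sets as long as at least $k2^{-\sigma/2}$ heads remain. The rest become singletons. By (7), the total number of singletons is at most $n\,2^{\sigma/4}\,k\,2^{-\sigma/2}\le k/n^2$.

If $iq\le2\kappa$, we remove sets of size $\sigma$, using Lemma 3. There are at most $3\kappa/q$ such numbers $i$, each with fewer than $2k$ heads. This takes at most $6k\kappa/(q\sigma)=O(k\lambda^3/\kappa)$ gates.

If $2\kappa<iq\le n$, let $\rho=\lfloor iq/2\rfloor$. By (8), every head in the class has $\mu\le2^{\kappa-iq}<2^{-\rho}$. So it lies in none of the subsets chosen for $(\ell,\rho)$ in Step 2. By maximality, every affine subspace of dimension at most $\rho$ contains fewer than $n^4$ heads of the class. Lemma 4 then provides isolated sets of size at least $\rho/2\ge iq/5$. The number of gates is at most
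$$\sum_{2\kappa/q<i\le n/q}\frac{10k}{iq}=O\!\left(\frac{k\lambda}{q}\right)=O\!\left(\frac{k\lambda^3}{\kappa}\right).$$

Altogether the scheme has size $O(k\lambda^3/\kappa)$, and Theorem 2 applies. ∎

*Deep Boltzmann machines and deep belief networks.*— A deep architecture can attach a hidden label to each configuration. Labels provide large isolated sets from the first block on, which removes the factor $\lambda^3$.

**Theorem 4.** *Let $n+3\le w\le\sqrt k$. A DBM or DBN of width $w$ that is a $k$-approximator has at least $kn/(72w^2\log k)$ hidden layers. Conversely,*
$$C\,\frac{kn}{(w-n)^2\log k}$$
*hidden layers suffice for a DBM to be $k$-universal, and for a DBN to be a $k$-approximator.*

Specifically, the two bounds have the same order if $w\ge(1+\delta)n$ for a fixed $\delta>0$. At width $(1+\delta)n\le\sqrt k$, the $(n+1)k$ hidden spins of [2] are reduced to the optimal $\Theta(k/\log k)$.

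*Proof.* An architecture with $D\ge1$ hidden layers has at most $3Dw^2$ couplings, so the lower bound follows from Theorem 1.

For the upper bounds, let $s=\lfloor(w-n)/3\rfloor$ and let $\mathbf e_1,\dots,\mathbf e_s$ be the unit vectors of $\{0,1\}^s$. By Lemma 5 of the supplemental material, there are labels $r(\mathbf x)$ such that
$$X'=\{(\mathbf e_{r(\mathbf x)},\mathbf x):\mathbf x\in X\}$$
has a scheme in which every prefix satisfies (i), with no voting gates. Its first block is the label and has at most $s$ packets. It has $O(n/\kappa)$ further blocks, with $O(k/s)$ packets each. Since $s^2\le k$, its size is $P=O(kn/(s\kappa))$. In each hidden layer, we use $s+n$ spins as a *register* and $2s$ spins as work space.

*DBMs.* By Theorem 2, an RBM with $2P$ hidden spins simulates $X'$ with the energies $f$. Distribute these hidden spins over the work spaces of layers $2,\dots,1+\lceil P/s\rceil$, and couple each of them to the register one layer below. Add a large multiple of the Hamming distances between consecutive registers, and between the visible spins and the last $n$ spins of the first register. If any two copies disagree, the energy exceeds $\Delta$. If all agree, it equals the energy of the RBM. So the DBM simulates $(X,f)$.

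*DBNs.* Let $p$ have support $X$, and regard it as a distribution on $X'$. The top RBM uses $s$ flags to approximate the distribution of the label, with the rest of the register set to zero. We then generate the blocks one after another, moving down the network.

Consider a block with packets $(U_1,\mathbf c_1),(U_2,\mathbf c_2),\dots$, and let $\mathbf u$ be the prefix generated so far. For $i=1,2,\dots$, if $\mathbf u\in U_i$, we overwrite the block by $\mathbf c_i$ with probability
$$\pi_i(\mathbf u)=p(\mathbf c_i\mid\mathbf u)\Big/\sum_{j\le i,\ \mathbf u\in U_j}p(\mathbf c_j\mid\mathbf u).$$
By (i) and a telescoping product, the final block has distribution $p(\,\cdot\mid\mathbf u)$.

Two layers perform $s$ of these steps, which we index by $1\le i\le s$. Let $[L_i=0]$ be the gate of $\operatorname{aff}(U_i)$. By affine independence, some affine function $a_i$ gives log-odds on $U_i$ that approximate the probabilities $\pi_i$ as well as we wish. The first layer copies the register and draws spins $h_i,h_i'$ with log-odds $ML_i+a_i$ and $M(L_i-\frac12)$. As $M\to\infty$, the difference $h_i-h_i'$ vanishes for $\mathbf u\notin U_i$ and is the required coin for $\mathbf u\in U_i$. The second layer sets spin $t$ of the block to
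$$\Big[\,y_t-\tfrac12+\sum_i2^i(2c_{i,t}-1)(h_i-h_i')>0\,\Big]$$
and copies the rest of the register. So the last successful coin determines the block, and the block is unchanged if no coin succeeds.

Finally, the visible layer copies $\mathbf x$ from the register. Copies and thresholds are limits of DBN transitions, and there are finitely many of them, so the total error can be made arbitrarily small. The depth is $O\big((n/\kappa)(k/s^2)\big)$. ∎

*Outlook.*— Two gaps remain. First, Theorem 3 does not fix the order of $m(n,k)$ between $k\approx n$ and exponential $k$. In a bound valid for all $n$ and $k$, the exponent $3$ of $\lambda$ cannot be lowered below $1$, because $m(n,n-1)=\Theta(n)$. Is it $1$? In particular, are flags optimal up to a constant whenever $k$ is polynomial in $n$?

Second, the optimal depth in Theorem 4 uses $\delta n$ spare spins per layer. The lower bound also holds at the width $n+1$ of [2], but we do not know whether it is attained there.

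Our couplings also grow rapidly from the last block to the first. Theorem 1 shows that no further growth can help by more than the stated factors. It would be interesting to know how much of the saving survives when couplings are polynomially bounded.

## Supplemental material

We prove the five lemmas used above.

**Lemma 1.** *Inequality (1) holds for every Boltzmann machine and every DBN with $d$ couplings.*

*Proof.* The supremum of a sum is at most the sum of the suprema. So it suffices to prove (1) for sequences of $j$ configurations of all spins, visible and hidden.

For a Boltzmann machine, $H=\sum_a\theta_a\phi_a$, where each $\phi_a$ is a product of spins and takes values in $\{0,1\}$. The probability of a sequence depends on it only through the $d$ totals of the $\phi_a$, each of which lies in $\{0,\dots,j\}$. Sequences with equal totals are equally likely for every $\theta$. If there are $N$ of them, each has probability at most $1/N$. Hence each vector of totals contributes at most $1$ to the sum.

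For a DBN, bound the supremum by the product of the suprema for the top RBM and for each transition. Fix the $j$ samples of the layer above a transition with $d'$ couplings. The preceding argument bounds the sum over the samples of the layer below by $(j+1)^{d'}$. Summing out the layers from the visible one upwards proves the claim. ∎

**Lemma 2.** *If $\kappa\ge C_0\lambda^3$ for a large enough constant $C_0$, then the integers defined by (6) satisfy (7).*

*Proof.* For $0<b<n$, let $j$ be the least integer with $S(j)>2^b$. Since $S(j)\le(en/j)^j$, the ratio $x=b/j$ satisfies $x<\log(en/b)+\log x$. Using $\log x\le0.54\,x$, we obtain
$$j>\frac{b}{4\log(2n/b)}.$$
For $b=\kappa/50$ this gives $\sigma+1>\kappa/(200(\lambda+6))$, so $\sigma=\Omega(\kappa/\lambda)$. It follows that $\log(16n/\sigma)=\lambda+\log(8\kappa/\sigma)=O(\lambda)$. Taking $b=\sigma/8$ now gives $q=\Omega(\kappa/\lambda^2)$. The implied constants do not depend on $C_0$ once it is large.

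Next, $\log n\le\lambda+\log\kappa$. The hypothesis gives both $\kappa/\lambda\ge C_0\lambda$ and $\kappa/\lambda\ge C_0^{1/3}\kappa^{2/3}\ge C_0^{1/3}\log\kappa$. Hence $\sigma\ge12\log n$ for large $C_0$. Finally, $2^\sigma\le S(\sigma)\le k^{1/50}$. ∎

**Lemma 3.** *Let $\ell\le n$ and $1\le\sigma\le n$. Every $B\subseteq\{0,1\}^\ell$ with $|B|\ge S(\sigma)$ contains $\sigma$ affinely independent points whose affine hull contains no other point of $\{0,1\}^\ell$.*

*Proof.* Since $|B|>S(\sigma-1)$, the Sauer–Shelah lemma [17] gives $\sigma$ coordinates on which $B$ realizes all $2^\sigma$ patterns. Choose points that realize the $\sigma$ unit vectors. They are affinely independent, and the coefficients of any affine combination of them can be read off from these coordinates. If the combination lies in the cube, its coefficients are $0$ or $1$ and sum to $1$. So it is one of the chosen points. ∎

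The next lemma is an analogue, for arbitrary subsets of the cube, of Odlyzko's theorem on the span of random sign vectors [18]. It uses the following bound of Kane and Tao [19]: for every $B\subseteq\{0,1\}^\ell$,
$$\#\{(\mathbf x,\mathbf y,\mathbf x',\mathbf y')\in B^4:\mathbf x+\mathbf y=\mathbf x'+\mathbf y'\}\le|B|^{\log6}. \tag{9}$$

**Lemma 4.** *Assume the setting of Lemma 2, and let $1\le\ell,\rho\le n$. Let $B\subseteq A\subseteq\{0,1\}^\ell$ with $|A|\le k$ and $|B|\ge k2^{-\sigma/2}$. Suppose that every affine subspace of dimension at most $\rho$ contains fewer than $n^4$ points of $B$. Then some $U\subseteq B$ with $|U|\ge\rho/2$ satisfies $\operatorname{aff}(U)\cap A=U$.*

*Proof.* Draw $\mathbf b_1,\dots,\mathbf b_\rho$ independently and uniformly from $B$. Keep each of them with probability $1/2$, and let $U$ be the set of kept points. If the $\mathbf b_i$ are affinely independent, each point of their affine hull has a *support*, namely the set of indices with a non-zero coefficient. We bound the probabilities of four bad events.

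*(a) The $\mathbf b_i$ are affinely dependent.* Each of them lies in the hull of its predecessors with probability at most $n^4/|B|$. So this event has probability at most $n^52^{\sigma/2}/k\le1/n$.

*(b) They are independent, and some $\mathbf a\in A$ has a support of size greater than $\sigma$ that is entirely kept.* Suppose $i$ is the first index with $\mathbf a\in\operatorname{aff}(\mathbf b_1,\dots,\mathbf b_i)$. By exchange,
$$\mathbf b_i\in\operatorname{aff}(\mathbf a,\mathbf b_1,\dots,\mathbf b_{i-1}).$$
For fixed $\mathbf a$ and $i$, this has probability at most $n^4/|B|$. Hence the expected number of points of $A$ in the hull is at most $k\rho n^4/|B|\le n^52^{\sigma/2}$. Each support of size greater than $\sigma$ is kept with probability less than $2^{-\sigma}$. So this event has probability at most $n^52^{-\sigma/2}\le1/n$.

*(c) They are independent, and some $\mathbf a\in A$ has a support $I$ with $2\le|I|\le\sigma$.* In this case the points $\mathbf b_i$ with $i\in I$ remain affinely independent on some set $J$ of $|I|-1$ coordinates. There are at most $S(\sigma)^2$ choices of $I$ and $J$.

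Fix such a choice. Call the first two of these points $\mathbf x,\mathbf y$, and condition on the others. There are at most $8^\sigma$ choices for the restrictions of $\mathbf x,\mathbf y,\mathbf a$ to $J$. Each choice compatible with the event determines all coefficients of $\mathbf a$. The event then requires
$$c\,\mathbf x+c'\,\mathbf y\in A-\mathbf z \tag{10}$$
for a fixed vector $\mathbf z$ and fixed non-zero numbers $c,c'$.

Let $E$ be the number of solutions of $c\,\mathbf x+c'\mathbf y=c\,\mathbf x'+c'\mathbf y'$ in $B^4$. If $|c|\ne|c'|$, then $E=|B|^2$, because differences of configurations have entries $0,\pm1$. If $|c|=|c'|$, then $E$ equals the left side of (9). In both cases $E\le k^{\log 6}$. By the Cauchy–Schwarz inequality, at most $(|A|E)^{1/2}\le k^{9/5}$ pairs in $B^2$ satisfy (10). So this event has probability at most
$$S(\sigma)^2\,8^\sigma\,\frac{k^{9/5}}{|B|^2}\le S(\sigma)^2\,16^\sigma\,k^{-1/5}\le k^{-2/25}.$$

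*(d) Fewer than $\rho/2$ indices are kept.* By symmetry, this has probability at most $1/2$.

Since $n\ge\kappa\ge C_0$, the four probabilities sum to less than $1$. If none of the events occurs, then $|U|\ge\rho/2$, and every point of $A\cap\operatorname{aff}(U)$ has a support of size one. Such a point belongs to $U$. ∎

The last lemma sorts a table by short output words, a classical device in circuit synthesis (cf. [20]).

**Lemma 5.** *Let $n,s\le\sqrt k$ with $s\ge1$, and let $|X|\le k$. There are labels $r\colon X\to\{1,\dots,s\}$ such that $X'=\{(\mathbf e_{r(\mathbf x)},\mathbf x):\mathbf x\in X\}$ has a scheme with no voting gates, in which every prefix satisfies (i). Its first block is the label and has at most $s$ packets. It has $O(n/\kappa)$ further blocks, with $O(k/s)$ packets each.*

*Proof.* For the first block, take one packet for each label that occurs. Cut $\mathbf x$ into $O(n/\kappa)$ blocks of length at most $\lceil\kappa/8\rceil$. Each block has at most $2k^{1/8}$ possible words $\mathbf c$. For a given block, let $N_{\mathbf c}$ be the number of $\mathbf x\in X$ that show the word $\mathbf c$ there.

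Choose the labels independently and uniformly. We use the Chernoff bound $\Pr(Z\ge t)\le2^{-t}$, valid for binomial $Z$ and $t\ge6\,\mathbb EZ$. For a given block, word and label, it shows that fewer than $6N_{\mathbf c}/s+2\kappa$ elements of $X$ have that word and that label, except with probability at most $k^{-2}$. There are at most $2nsk^{1/8}<k^2$ such triples, so some labeling satisfies all of these bounds.

Fix a block and a word $\mathbf c$. The prefixes of $X'$ that can be extended by $\mathbf c$ can now be partitioned into at most $6N_{\mathbf c}/s+2\kappa$ sets $U$, within each of which the labels are distinct. Distinct labels are distinct unit vectors. So each $U$ is affinely independent and isolated, as in the proof of Lemma 3, and the packets $(U,\mathbf c)$ satisfy (i). Summing over $\mathbf c$, the block has at most $6k/s+4\kappa k^{1/8}$ packets. This is $O(k/s)$ because $k/s\ge\sqrt k$. ∎
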